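# How Many Dirichlet Processes Does a Right-Censored Posterior Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Dirichlet prior and with $m$ right-censored observations, Florens and Rolin (2001) represent the posterior as $F=\sum_j W_jF^j$. The $F^j$ are at most $m+1$ independent Dirichlet processes on disjoint intervals, and the weights are independent of them. We ask how many terms such a sum needs when a fixed error in total variation is allowed.

For any Dirichlet prior and any sample, provided that some prior mass or some death lies beyond the last censoring time, $k$ terms with disjoint supports achieve error $O(\sqrt m/k)$. With overlapping supports they achieve $O(\sqrt m/k^2)$. Both constructions are explicit.

Conversely, suppose that untied deaths, away from the atoms of the prior guess, alternate with censoring times a number of times proportional to the sample size plus the prior mass. Then, whatever the base measures and the law of the weights, the two errors are at least $1-O(k^2/m)$ and $1-O(k^4/m)$. The optimal numbers of terms are therefore of order $m^{1/2}$ and $m^{1/4}$. The second lower bound also holds for mixtures of up to $\exp(cm/k^2)$ such sums. In particular, for these samples a finite mixture of Dirichlet processes needs exponentially many components.

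AMS classification: primary 62N01; secondary 62F15, 62G05, 60G57.

Key words: Dirichlet process, right censoring, total variation, lower bounds, gamma convolutions.

## 1 Introduction

When durations are fully observed, a Dirichlet prior on their distribution $F$ yields a Dirichlet posterior (Ferguson (1973)). Right censoring destroys this property (Susarla and Van Ryzin (1976)). The posterior is then a mixture of Dirichlet processes, indexed by the unobserved durations (Blum and Susarla (1977)). It also belongs to the conjugate families of Ferguson and Phadia (1979), Hjort (1990) and Walker and Muliere (1997).

Florens and Rolin (2001) gave a description suited to simulation. They cut the time axis at the censoring times and show that the posterior is a random convex combination of independent Dirichlet processes, one for each interval. The weights are products of independent Beta variables. Related closed forms for categorical data with nested censoring appear in Dickey, Jiang and Kadane (1987). With $m$ censored observations the representation has up to $m+1$ terms, so its length typically grows linearly with the sample size.

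Later work on approximation has counted atoms. Arfè and Muliere (2021) approximate the censored posterior by a process with finitely many atoms and prove convergence in law of functionals. For the number of atoms in Dirichlet and related models, upper and lower bounds in total variation are given by Nguyen et al. (2020) and Ascolani (2026). For a posterior on mixture weights, Hjort and Titterington (2026) count the Dirichlet components needed to match the first two moments. We know of no earlier result that shortens the Florens–Rolin representation with a total variation guarantee, or that bounds its length from below.

This paper does both. For a fixed error, order $m^{1/2}$ terms suffice if their supports are disjoint, and order $m^{1/4}$ terms suffice if the supports may overlap. Neither order can be lowered when deaths and censoring times are interlaced (assumption H3 below). For a fixed prior, this assumption eventually holds for i.i.d. samples in which deaths and censoring times have densities bounded below on a common interval. Under the same assumption, a sum with $o(m^{1/4})$ terms cannot be rescued by mixing, even over $\exp(\sqrt m)$ choices of the base measures.

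Two classical ideas lie behind the exponent $1/4$. The construction shares each death between two adjacent terms, as linear binning does in kernel smoothing (see Hall and Wand (1996)). The lower bound uses the positivity of the Thorin measure of a gamma convolution (see Bondesson (1992)), in the way that positivity limits the order of approximation in Korovkin (1960).

Section 2 fixes the notation. Section 3 gives the shorter representations and Section 4 the lower bounds. Section 5 applies them to random samples. The proofs are in the Appendix.

## 2 Model Specification

For $1\le i\le n$, let $T_i$ be a duration and $C_i$ a finite censoring time. We observe $Y_i=\min(T_i,C_i)$ and $A_i=\mathbb 1_{\{T_i\le C_i\}}$. We write $\mathcal Di(\beta)$ for the Dirichlet process with finite nonzero base measure $\beta$ on $[0,\infty]$, $Di[\cdots]$ for a Dirichlet distribution, and $S(t)=F((t,\infty])$. The model is that of Florens and Rolin.

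- **H1**: Given $F$ and the joint law of the censoring times, the $T_i$ are i.i.d. with law $F$ and independent of the censoring times. These two parameters are a priori independent, and $F\sim\mathcal Di(n_0F_0)$.

The sample is fixed until Section 5. Let $\tau_1\le\dots\le\tau_m$, $m\ge1$, be the values $Y_i$ with $A_i=0$. With $\varepsilon_t$ the unit mass at $t$, put

$$\alpha=n_0F_0+\sum_iA_i\varepsilon_{Y_i},\qquad n_*=n_0+n,\qquad R_\ell=\alpha((\tau_\ell,\infty])+m-\ell. \tag{2.1}$$

Thus $R_\ell$ is the mass still at risk, prior included, after the $\ell$-th censoring. It decreases with $\ell$. We assume

- **H2**: $\alpha((\tau_m,\infty])>0$.

The posterior law is then (Florens and Rolin (2001), Appendix A.2)

$$\Pi(dF)\ \propto\ \prod_{\ell=1}^mS(\tau_\ell)\ \mathcal Di(\alpha)(dF). \tag{2.2}$$

A finite partition of $[0,\infty]$ into intervals, possibly single points, is called *admissible* if each $(\tau_\ell,\infty]$ is a union of cells. We discard the cells of $\alpha$-measure zero, number the others $B_1<\dots<B_J$, and set $a_i=\alpha(B_i)$. The following known fact is part of Theorem 3.3 of Florens and Rolin.

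**Proposition 2.1** *Under $\Pi$, the hazards $H_i=F(B_i)/F(B_i\cup\dots\cup B_J)$, $i<J$, are independent, and*

$$H_i\sim Be(a_i,\rho_i),\qquad \rho_i=\sum_{j>i}a_j+\#\{\ell:B_i\subset[0,\tau_\ell]\}. \tag{2.3}$$

Indeed, this holds under $\mathcal Di(\alpha)$ without the last term, and $S(\tau_\ell)$ is the product of the $1-H_i$ over the cells in $[0,\tau_\ell]$.

We compare $\Pi$ with three classes of laws.

**Definition 2.2** *$\mathcal S_k$ is the class of laws of sums*

$$F=\sum_jW_jF^j,\qquad F^j\sim\mathcal Di(\beta_j), \tag{2.4}$$

*with at most $k$ terms, where the random probability vector $W$ and the $F^j$ are mutually independent. The $\beta_j$ and the law of $W$ are arbitrary. $\mathcal P_k$ is the subclass in which the $\beta_j$ are carried by disjoint Borel sets. $\mathcal S_{k,M}$ is the class of mixtures of at most $M$ members of $\mathcal S_k$.*

Theorem 3.3 and Proposition 3.4 of Florens and Rolin show that $\Pi\in\mathcal P_{m'+1}$, where $m'\le m$ is the number of distinct $\tau_\ell$. The class $\mathcal S_{1,M}$ consists of the mixtures of at most $M$ Dirichlet processes.

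We write $d(P,Q)=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$, and $d(\Pi,\mathcal C)$ for the infimum of $d(\Pi,Q)$ over $Q\in\mathcal C$.

## 3 Posterior Representations with Fewer Terms

Divide $\{1,\dots,m\}$ into groups $I_1<\dots<I_G$ of consecutive indices. Let $L_g$ be the size of $I_g$, and let $\tau_g^-$ and $\tau_g^+$ be its first and last censoring times. Let $r_g$ and $\bar r_g$ be the smallest and largest values of $R_\ell$ on $I_g$.

The first approximation, $\Pi^\circ$, is the posterior obtained by moving every censoring time of group $g$ back to $\tau_g^-$. It belongs to $\mathcal P_{G+1}$.

For the second, set $\Phi_0=1$, $\Phi_{G+1}=0$ and

$$\Phi_g(t)=\frac1{L_g}\#\{\ell\in I_g:\tau_\ell<t\},\qquad 1\le g\le G. \tag{3.1}$$

These functions decrease with $g$, so the measures

$$\beta_g(dt)=\{\Phi_g(t)-\Phi_{g+1}(t)\}\,\alpha(dt),\qquad 0\le g\le G, \tag{3.2}$$

are nonnegative and add up to $\alpha$. Let $b_g$ be the total mass of $\beta_g$. By H2, $b_G>0$. Let $\widetilde\Pi\in\mathcal S_{G+1}$ be the law of the random measure produced by the following steps, with all draws independent.

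1. Draw $V_g\sim Be\big(b_g,\ \sum_{h>g}(b_h+L_h)\big)$ for $0\le g<G$, and put $V_G=1$.
2. Draw $F^g\sim\mathcal Di(\beta_g)$ for $0\le g\le G$.
3. Return $F=\sum_gW_gF^g$, where $W_g=V_g\prod_{h<g}(1-V_h)$.

If $b_g=0$, then $V_g=0$ and the term is omitted. When all groups are singletons, this is the exact representation of Florens and Rolin. In general, the mass of $\alpha$ in $(\tau_g^-,\tau_g^+]$ is shared between the terms $g-1$ and $g$.

**Proposition 3.1** *Assume H1 and H2, and suppose that $r_g\ge8$ whenever $L_g\ge2$. Then, for a universal constant $C$,*

$$d(\Pi,\Pi^\circ)^2\le C\sum_gL_g^2\,\big(r_g^{-1}-\bar r_g^{-1}\big),\qquad d(\Pi,\widetilde\Pi)^2\le C\sum_gL_g^2\,\big(r_g^{-1/3}-\bar r_g^{-1/3}\big)^3. \tag{3.3}$$

Proof: see Appendix A.1. ■

An explicit choice of the groups gives the first main result.

**Theorem 3.2** *There is a universal constant $C$ such that, under H1 and H2, for every $k\ge1$,*

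(i) $d(\Pi,\mathcal P_k)\le C\sqrt m/k$,

(ii) $d(\Pi,\mathcal S_k)\le C\sqrt m/k^2$.

Proof: see Appendix A.2. ■

The bounds depend neither on the prior nor on the number of deaths. Ties are allowed, and no part of the time axis is excluded. Since they are in total variation, they hold simultaneously for the posterior laws of all functionals of $F$, including unbounded ones such as the expected lifetime.

## 4 Lower Bounds on the Number of Terms

A lower bound needs a condition on the sample, because two terms are enough when all censoring times coincide. We require deaths and censoring times to alternate often. Fix $\delta>0$.

- **H3**: There are times $t_1<\dots<t_N$, with $N\ge\delta n_*$, such that exactly one death is observed at each $t_i$, no $t_i$ is an atom of $F_0$, and each $[t_i,t_{i+1})$ contains some $\tau_\ell$.

Under H3, $N-1\le m\le n_*\le N/\delta$, so these numbers have the same order. In this section and its proofs, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. Put

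$$\nu=\lfloor N/2\rfloor,\qquad \mu_i=E_\Pi F(\{t_i\}),\qquad U_i=F(\{t_i\})/\mu_i,\qquad 1\le i\le\nu. \tag{4.1}$$

The first lemma says that the posterior jumps are close to independent exponential variables with distinct scales.

**Lemma 4.1** *Assume H1 to H3 and $N\ge4$.*

(i) *We have $\mu_1\ge1/n_*$, $\ \log(\mu_{i+1}/\mu_i)\ge1/n_*$ for $i<\nu$, and $\log(\mu_\nu/\mu_1)\le2/\delta$.*

(ii) *Under $\Pi$ there are i.i.d. $Exp(1)$ variables $X_1,\dots,X_\nu$ such that*

$$E_\Pi\sum_{i\le\nu}(\log U_i-\log X_i)^2\le C. \tag{4.2}$$

In (2.4), each term supplies jumps that behave like gamma variables with one common scale. The second lemma limits how well a sum of such variables can imitate an exponential variable of another scale.

**Lemma 4.2** *There are a universal nonzero vector $\kappa\in\mathbb R^3$ and universal constants $c,C>0$ with the following property. Let $0\le\eta\le1$, and take finitely many $a_j\ge0$ and $s_j>0$ with $|\log s_j|\ge\eta$ for all $j$. Define*

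$$u_\lambda=(1+\lambda)\prod_j(1+\lambda s_j)^{-a_j}-1,\qquad\lambda=1,2,3.$$

*Then, with the Euclidean norm and inner product,*

$$\langle\kappa,u\rangle\ge c\eta^2-C\|u\|^2. \tag{4.3}$$

Both lemmas are proved in Appendix A.3. The direction $\kappa$ does not depend on the shapes $a_j$ or the scales $s_j$. Small errors at different deaths therefore accumulate in one fixed statistic, which leads to the second main result.

**Theorem 4.3** *Under H1 to H3, there are $c,C>0$ depending only on $\delta$ such that, for every $k\ge1$,*

(i) $d(\Pi,\mathcal P_k)\ge1-Ck^2/m$,

(ii) $d(\Pi,\mathcal S_k)\ge1-Ck^4/m$,

(iii) $d(\Pi,\mathcal S_{k,M})\ge1-Ck^4/m$ *whenever* $\log M\le cm/k^2$.

Proof: see Appendices A.4 and A.5. ■

Thus, under H3, $d(\Pi,\mathcal S_k)$ tends to $0$ if $k/m^{1/4}\to\infty$ and to $1$ if $k/m^{1/4}\to0$. For $\mathcal P_k$ the same holds with $m^{1/2}$. Taking $k=1$ in (iii), every mixture of at most $e^{cm}$ Dirichlet processes is at distance at least $1-C/m$ from the posterior. In particular, the Blum–Susarla mixture cannot be reduced to a subexponential number of components, even if their parameters and weights are chosen afresh.

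Three remarks delimit these results.

(a) The lower bounds concern the joint law of the jumps of $F$. A single prescribed functional may need fewer terms.

(b) We count Dirichlet terms, not arithmetic operations. A full trajectory still has a jump at every death.

(c) The orders $m^{1/2}$ and $m^{1/4}$ are optimal for each fixed error in $(0,1)$. We do not claim the optimal dependence on a vanishing error, nor that the exponent $m/k^2$ in (iii) is optimal.

## 5 Example: Independent and Identically Distributed Observations

A simple sample satisfying H3 has deaths at $1,3,\dots,2m-1$ and censoring times at $2,4,\dots,2m$. With $n_0=1$ and $F_0$ exponential, the prior used by Florens and Rolin in their example, one may take $\delta=1/3$. Random samples behave in the same way.

**Corollary 5.1** *Fix a Dirichlet prior with $F_0((t,\infty])>0$ for all finite $t$, and fix $\epsilon\in(0,1)$. Let the $(Y_i,A_i)$ be i.i.d. Suppose that, on some nondegenerate interval, the two measures $P(Y_1\in\cdot\,,A_1=1)$ and $P(Y_1\in\cdot\,,A_1=0)$ have densities bounded away from zero. Then, almost surely for all large $n$,*

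$$\min\{k:d(\Pi,\mathcal P_k)\le\epsilon\}\asymp n^{1/2},\qquad \min\{k:d(\Pi,\mathcal S_k)\le\epsilon\}\asymp n^{1/4}, \tag{5.1}$$

*with nonrandom constants.*

Proof: H2 is immediate. By Theorems 3.2 and 4.3, it is enough to check H3 with a fixed $\delta$.

Cut the interval into $n$ equal cells, and call a cell good if it contains both a death and a censored observation. By looking for the death in the first half of the sample and for the censored observation in the second half, we see that each cell is good with probability at least some constant $q>0$.

Changing one observation changes the number of good cells by at most one. By the bounded differences inequality (McDiarmid (1989)), there are fewer than $qn/2$ good cells with probability at most $e^{-q^2n/2}$. By the Borel–Cantelli lemma, this happens only finitely often.

Choose one death in every second good cell. Almost surely, deaths in the interval are untied and avoid the atoms of $F_0$. This gives H3 with $N\ge qn/4$. ■

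## Appendix

We use the Hellinger distance $h$, defined by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is a metric, $d^2\le2h^2$, and $h^2$ is subadditive over products. Moreover, $2h^2$ is at most the Kullback–Leibler divergence.

We also need an estimate for $H\sim Be(a,\rho)$ with $\rho\ge2$. The second derivative of $t\mapsto\log E(1-H)^t$ is $\psi'(\rho+t)-\psi'(\rho+a+t)$, where $\psi$ is the digamma function. Since $0\le-\psi''(x)\le2/x^2$ for $x\ge2$, we get, for $t\ge0$,

$$\begin{aligned}\operatorname{Var}\log(1-H)&\le2\Big(\frac1\rho-\frac1{\rho+a}\Big),\\ 0\le\log E(1-H)^t-tE\log(1-H)&\le t^2\Big(\frac1\rho-\frac1{\rho+a}\Big).\end{aligned}\tag{A.1}$$

The quantity bounded in the second line is the Kullback–Leibler divergence $KL\big(Be(a,\rho)\,\|\,Be(a,\rho+t)\big)$.

### A.1 Proof of Proposition 3.1

We first treat a single group. Let $x=(x_1,\dots,x_J)$ and $|x|=\sum_ix_i$. Let $D$ be the law of $x$ when $(x,1-|x|)\sim Di[a_1,\dots,a_J,r]$, with all $a_i>0$ and $r\ge8$. Take $L\ge2$ and integers $0=i_1\le\dots\le i_L=J$, and put

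$$a=\sum_ia_i,\qquad\bar r=r+a+L-1,\qquad\theta_i=\frac1L\#\{\ell:i_\ell\ge i\}\in(0,1).$$

With independent $\xi_i\sim Be(a_i\theta_i,\,a_i(1-\theta_i))$, define

$$u(x)=\prod_{\ell=1}^L\Big(1-\sum_{i\le i_\ell}x_i\Big),\qquad v(x)=E\Big(1-\sum_i\xi_ix_i\Big)^L.$$

**Lemma A.1** *Let $P$ and $Q$ be the probability measures proportional to $u\,dD$ and $v\,dD$. Then, with $C$ universal,*

$$h^2(P,D)\le L^2(r^{-1}-\bar r^{-1}),\qquad h^2(P,Q)\le CL^2(r^{-1/3}-\bar r^{-1/3})^3.$$

*Step 1: comparison with $D$.* Under $D$, the hazards $H_i=x_i/(1-\sum_{j<i}x_j)$ are independent $Be(a_i,\rho_i)$ variables, with $\rho_i=r+\sum_{j>i}a_j$. Since $u=\prod_i(1-H_i)^{L\theta_i}$, they are independent $Be(a_i,\rho_i+L\theta_i)$ variables under $P$. The bounds (A.1) telescope to

$$2h^2(P,D)\le L^2\Big(\frac1r-\frac1{r+a}\Big),$$

which proves the first assertion.

Now let $x\sim D$ be independent of $\xi$. Set $y_i=\xi_ix_i$ and $z_i=(1-\xi_i)x_i/(1-|y|)$, so that

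$$x=y+(1-|y|)z. \tag{A.2}$$

The vectors $y$ and $z$ are independent and Dirichlet. The parameters of $y$ are the $a_i\theta_i$, with last parameter $r'=r+\sum_ia_i(1-\theta_i)$. Those of $z$ are the $a_i(1-\theta_i)$, with last parameter $r$.

The law $Q$ is that of (A.2) after weighting by $(1-|y|)^L$, which only changes $r'$ into $r'+L$. Applying (A.1) to $H=|y|$ gives $2h^2(Q,D)\le L^2/r$. By the triangle inequality,

$$h^2(P,Q)\le2L^2/r. \tag{A.3}$$

*Step 2: the logarithmic derivatives of $u$ and $v$.* Fix $x$ with $|x|<1$. Let $Z=1-\sum_i\xi_ix_i$, which lies in $[1-|x|,1]$. Let $E^*$ denote expectation under the law of $\xi$ weighted by $Z^L$. Then

$$L\theta_i\le-\partial_i\log u\le\frac{L\theta_i}{1-|x|},\qquad LE^*\xi_i\le-\partial_i\log v=LE^*\Big[\frac{\xi_i}Z\Big]\le\frac{LE^*\xi_i}{1-|x|}.$$

The function $q(t)=E[Z^L\mid\xi_i=t]$ satisfies $|q'|\le\omega q$ on $[0,1]$, where $\omega=Lx_i/(1-|x|)$. Hence $q\ge e^{-\omega}Eq(\xi_i)$, and so $|E^*\xi_i-\theta_i|\le1-e^{-\omega}\le\omega$. Integration by parts gives

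$$a_iE[(\xi_i-\theta_i)q(\xi_i)]=E[\xi_i(1-\xi_i)q'(\xi_i)], \tag{A.4}$$

so that also $|E^*\xi_i-\theta_i|\le\omega/a_i$. Therefore

$$\Big|\partial_i\log\frac uv\Big|\le\frac{L|x|+L^2x_i/\max(1,a_i)}{1-|x|}. \tag{A.5}$$

*Step 3: a Poincaré inequality.* A Dirichlet vector $y$ with last parameter at least $r$ satisfies

$$\operatorname{Var}f(y)\le r^{-1}E\sum_iy_i(\partial_if)^2$$

for every $C^1$ function $f$ on the closed simplex. Feng, Miclo and Wang (2017, Theorem 2.1) prove this with an additional factor $1-|y|$ inside the expectation, and recall the classical case of one coordinate.

Under $Q$ we apply this inequality to the independent vectors $y$ and $z$ of (A.2). Write $f_i=\partial f/\partial x_i$. The derivatives of $f(x)$ in $z_i$ and in $y_i$ are $(1-|y|)f_i$ and $f_i-\sum_jz_jf_j$. By subadditivity of the variance and the Cauchy–Schwarz inequality,

$$\begin{aligned}\operatorname{Var}_Qf&\le\frac1rE\Big[\sum_i(x_i-y_i)f_i^2+2\sum_iy_if_i^2+2|y|\sum_iz_if_i^2\Big]\\&\le\frac2rE_Q\Big[\frac{\sum_ix_if_i^2}{1-|x|}\Big],\end{aligned}$$

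where we used $|y|z_i\le|x|x_i/(1-|x|)$.

By Jensen's inequality, $v\ge(1-\sum_i\theta_ix_i)^L>0$, so $dP/dQ$ is smooth on the closed simplex. Take $f=(dP/dQ+\epsilon)^{1/2}$ and let $\epsilon\downarrow0$. Since $h^2(P,Q)\le\operatorname{Var}_Q\sqrt{dP/dQ}$, we obtain from (A.5)

$$\begin{aligned}h^2(P,Q)&\le\frac1{2r}E_P\Big[\frac{\sum_ix_i\{\partial_i\log(u/v)\}^2}{1-|x|}\Big]\\&\le\frac1rE_P\Big[L^2\Big(\frac{|x|}{1-|x|}\Big)^3+L^4\sum_i\frac1{\max(1,a_i)^2}\Big(\frac{x_i}{1-|x|}\Big)^3\Big].\end{aligned}$$

*Step 4: moments.* The ratio $x_i/(1-|x|)=H_i/\prod_{j\ge i}(1-H_j)$ is nondecreasing in each hazard. By Step 1, the hazards are independent under both $P$ and $D$, and stochastically smaller under $P$. We may therefore replace $E_P$ by $E_D$ in the last bound.

Under $D$, this ratio is a quotient of independent gamma variables with shapes $a_i$ and $r$. Its third moment is at most $a_i(a_i+1)(a_i+2)/(r-3)^3$. The same holds for $|x|/(1-|x|)$, with $a$ in place of $a_i$. Consequently

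$$h^2(P,Q)\le\frac{L^2a\{(a+1)(a+2)+6L^2\}}{(r-3)^4}\le C\frac{L^2(\bar r-r)^3}{r^4}.$$

We use this bound when $\bar r\le2r$ and (A.3) otherwise. In both cases $h^2(P,Q)\le CL^2r^{-1}(1-r/\bar r)^3$. The inequality $1-t\le3(1-t^{1/3})$ on $[0,1]$ completes the proof of the lemma. ■

We now prove the proposition. The $\sigma$-fields generated by the vectors $(F(B_i))_i$, over all admissible partitions, form a directed family that generates the $\sigma$-field of $F$. It is thus enough to prove (3.3) for one such vector.

For each $g$, let $x^g$ be the vector of the ratios $F(B_i)/S(\tau_g^-)$ over the cells $B_i\subset(\tau_g^-,\tau_g^+]$. A group without such cells, in particular a singleton, contributes a factor $1$ in place of $u_g$ and $v_g$ below.

By Proposition 2.1 applied to $\Pi^\circ$, the $x^g$ are independent under $\Pi^\circ$, and $x^g$ has the law $D$ above with $r=r_g$. Take $L=L_g$, and let $i_\ell$ count the cells of $x^g$ up to the $\ell$-th censoring time of the group. Then $\bar r=\bar r_g$, the number $\theta_i$ is the value of $1-\Phi_g$ on $B_i$, and

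$$\frac{d\Pi}{d\Pi^\circ}\propto\prod_g\prod_{\ell\in I_g}\frac{S(\tau_\ell)}{S(\tau_g^-)}=\prod_gu_g(x^g). \tag{A.6}$$

In the construction of $\widetilde\Pi$, the law of $W$ is $Di[b_0,\dots,b_G]$ weighted by

$$\prod_{g\ge1}(W_g+\dots+W_G)^{L_g}.$$

Before this weighting, the array $(W_gF^g(B_i))_{g,i}$ is Dirichlet with parameters $\beta_g(B_i)$. Its column sums $F(B_i)$ are Dirichlet with parameters $a_i$. The vectors of proportions within the columns are independent of these sums and of each other.

A cell $B_i\subset(\tau_g^-,\tau_g^+]$ is charged only by the terms $g-1$ and $g$, and the proportion due to $g-1$ has the law of $\xi_i$. Cells to the left of this interval are charged only by terms $h<g$, and cells to its right only by terms $h\ge g$. Hence

$$W_g+\dots+W_G=S(\tau_g^-)\Big(1-\sum_i\xi_ix_i^g\Big).$$

Different groups involve different cells, so integrating out the proportions gives

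$$\frac{d\widetilde\Pi}{d\Pi^\circ}\propto\prod_gv_g(x^g). \tag{A.7}$$

By (A.6) and (A.7), the $x^g$ are independent under all three laws, and the conditional law of $(F(B_i))_i$ given the $x^g$ is the same. Lemma A.1 and the subadditivity of $h^2$ now give (3.3). ■

### A.2 Proof of Theorem 3.2

Take $p=1$ for (i) and $p=3$ for (ii), and let $0<\eta\le1$. The indices with $m-\ell<8$ are left as singletons. For each integer $s\ge3$ with $2^s<m$, consider the indices with $2^s\le m-\ell<2^{s+1}$. On this set, the two functions

$$\ell\mapsto2^{-s}(m-\ell)-1,\qquad\ell\mapsto(2^s/R_\ell)^{1/p}$$

are monotone with values in $[0,1)$. Cut $[0,1)$ into $K_s=\lceil(2^s/\eta)^{1/(p+2)}\rceil$ equal intervals, and start a new group whenever either function enters a new interval. This gives at most $2K_s$ groups, each satisfying

$$r_g\ge8,\qquad L_g-1\le2^s/K_s,\qquad r_g^{-1/p}-\bar r_g^{-1/p}\le2^{-s/p}/K_s.$$

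A singleton contributes zero to the sums in (3.3). Any other group has $L_g\le2(L_g-1)$, so it contributes at most $4\cdot2^s/K_s^{p+2}\le4\eta$ to the sum with exponent $p$. Also,

$$G+1\le9+4\sum_{s:\,2^s<m}(2^s/\eta)^{1/(p+2)}\le40\,(m/\eta)^{1/(p+2)}.$$

Choose $\eta=m(40/k)^{p+2}$. If $\eta\le1$, then $G+1\le k$, and Proposition 3.1 bounds the squared distance by a universal multiple of $k\eta$, hence of $m/k^{p+1}$. If $\eta>1$, then $m/k^{p+1}>40^{-5}$, and the assertion follows from $d\le1$. ■

### A.3 Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Use an admissible partition in which each $\{t_i\}$ is a cell. Taking expectations in Proposition 2.1 and telescoping gives

$$\mu_i=\frac1{n_*}\prod_{\ell:\,\tau_\ell<t_i}\Big(1+\frac1{R_\ell}\Big),$$

which is formula (3.40) of Florens and Rolin. Since $R_\ell\le n_*-1$, each factor has logarithm at least $1/n_*$. By H3, at least one new factor appears between $i$ and $i+1$. If $\tau_\ell<t_\nu$, then $R_\ell\ge N/2$, so the logarithms add up to at most $2m/N\le2/\delta$. This proves (i).

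Fix $i\le\nu$. Write $F(\{t_i\})=\Sigma H$, where $\Sigma=F([t_i,\infty])$ and $H\sim Be(1,\rho)$ is the hazard at $t_i$. These two variables are independent, and $\rho\ge N/2$. Put $X_i=-\rho\log(1-H)$. By Proposition 2.1, the $X_i$ are i.i.d. $Exp(1)$. We have

$$\log U_i-\log X_i=\log\frac\Sigma{E\Sigma}+\log\frac{(\rho+1)(1-e^{-X_i/\rho})}{X_i}.$$

The last term lies in $[-X_i/\rho,\,1/\rho]$.

The variable $\Sigma$ is the product of the independent $1-H_j$ over the cells before $t_i$. For these cells, the intervals $(\rho_j,\rho_j+a_j)$ are disjoint and lie in $[N/2,\infty)$. Summing (A.1) with $t=1$ shows that $\log(\Sigma/E\Sigma)$ has variance at most $4/N$ and mean in $[-2/N,0]$. Thus $E(\log U_i-\log X_i)^2\le C/N$, which proves (ii). ■

**Lemma 4.2.** For $s\ge0$, define

$$\varphi(s)=\int_0^s\frac{(x-x_0)(x-1)}{(1+x)(1+2x)(1+3x)}\,dx.$$

The value $\varphi(1)$ is negative for $x_0=0$ and positive for $x_0=1$. Fix $x_0\in(0,1)$ such that $\varphi(1)=0$. Partial fractions give

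$$\varphi(s)=-\sum_{\lambda=1}^3\kappa_\lambda\log(1+\lambda s),$$

and this defines $\kappa$.

The function $\varphi$ increases on $(0,x_0)$, decreases to zero on $(x_0,1)$, and increases afterwards. Moreover, $\varphi'(0)>0$, $\varphi''(1)>0$, and $\varphi(s)\sim\frac16\log s$ at infinity. It follows that

$$\varphi(s)\ge c\min(1,\log^2s)\log(1+s),\qquad s>0.$$

If $\|u\|\ge1/2$, then (4.3) holds once $C$ is large enough. If $\|u\|<1/2$, then

$$\begin{aligned}\sum_\lambda\kappa_\lambda\log(1+u_\lambda)&=\sum_ja_j\varphi(s_j)\ \ge\ c\eta^2\sum_ja_j\log(1+s_j)\\&=c\eta^2\log\frac2{1+u_1}\ \ge\ c\eta^2\log\frac43.\end{aligned}$$

Since $|\log(1+u_\lambda)-u_\lambda|\le u_\lambda^2$, (4.3) follows. ■

### A.4 Proof of Theorem 4.3 (ii) and (iii)

We first bound the total error made by replacing the jumps of a Dirichlet process with gamma variables. The bound is uniform in the base measure.

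**Lemma A.2** *Let $F\sim\mathcal Di(\beta)$, where $\beta$ has total mass $b$. Put $a_i=\beta(\{t_i\})$ and $p_i=F(\{t_i\})$. If $0\le q_i\le q$ and $q\ge1$, then*

$$\sum_i\big|Ee^{-q_ip_i}-(1+q_i/b)^{-a_i}\big|\le1+\log q.$$

Proof: The product of $p_i$ and an independent gamma variable of shape $b$ is a gamma variable of shape $a_i$. Hence $(1+q_i/b)^{-a_i}=Ee^{-y}$, where $x=q_ip_i$ and $y=b\log(1+x/b)\le x$. The $i$-th term of the sum is therefore $E(e^{-y}-e^{-x})$.

If $b\ge1$, the exponential series gives $x-y=b(e^{y/b}-1)-y\le(e^y-1)/b$. Thus $e^{-y}-e^{-x}\le(1-e^{-y})/b$, and the $i$-th term is at most

$$\frac{1-(1+q_i/b)^{-a_i}}b\le\frac{a_i}b\log(1+q).$$

If $b<1$, the $i$-th term is at most

$$E(1-e^{-qp_i})=\frac{a_i}b\int_0^qEe^{-tp_i'}\,dt,\qquad p_i'\sim Be(a_i+1,\,b-a_i).$$

The variable $p_i'$ has an increasing density or equals $1$, so it is stochastically larger than a uniform variable. Hence $Ee^{-tp_i'}\le\min(1,1/t)$.

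In both cases the $i$-th term is at most $(a_i/b)(1+\log q)$, and $\sum_ia_i\le b$. ■

Statement (ii) is the case $M=1$ of (iii). After enlarging $C$ in the theorem, we may assume that $k^4/m$ is below a small constant depending on $\delta$. Then $m$ is large, $\nu\ge cm$ and $k\le\nu/4$. Put $\Delta=m/k^2$. The ratios $k^2/\Delta$ and $(k\log m)/\Delta$ are then as small as we wish.

Define a vector $\Psi\in[-1,3]^{3\nu}$ by

$$\Psi_{i\lambda}=(1+\lambda)e^{-\lambda U_i}-1,\qquad i\le\nu,\quad\lambda=1,2,3.$$

Under $\Pi$, let $\Psi^0$ be the same vector with $X_i$ in place of $U_i$. Its $\nu$ triples are independent and centred. The map $x\mapsto\exp(-\lambda e^x)$ is 1-Lipschitz, so (4.2) gives

$$E_\Pi\|\Psi-\Psi^0\|^2\le C. \tag{A.8}$$

Let $Q\in\mathcal S_{k,M}$. By conditioning on the mixture label and on $W=w$, we write $Q$ as an average of laws $Q'$ of sums $\sum_jw_jF^j$ with fixed weights. For such a law, put $e=E_{Q'}\Psi$. We shall construct one event that has small probability under $\Pi$ and large probability under every $Q'$.

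*Step 1: variances.* Let $i\ne i'$. Given $F^j(\{t_i\})=x$, the jump $F^j(\{t_{i'}\})$ is distributed as $1-x$ times a nonnegative variable whose law does not depend on $x$. By Chebyshev's association inequality, decreasing functions of these two jumps have nonpositive covariance. Multiplying the resulting inequalities between Laplace transforms over the independent $F^j$, we get

$$\operatorname{Cov}_{Q'}(\Psi_{i\lambda},\Psi_{i'\lambda})\le0.$$

Split a unit vector $v$ into six parts, according to $\lambda$ and to the sign of its entries. The inner product of each part with $\Psi$ has variance at most $4$. Hence

$$\operatorname{Var}_{Q'}\langle v,\Psi\rangle\le C\qquad\text{whenever }\|v\|=1. \tag{A.9}$$

*Step 2: means.* Omit the terms with $w_j=0$. Let $b_j$ be the total mass of $\beta_j$, put $s_j=w_j/b_j$, and define

$$\tilde e_{i\lambda}=(1+\lambda)\prod_j(1+\lambda s_j/\mu_i)^{-\beta_j(\{t_i\})}-1.$$

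Apply Lemma A.2 to each $F^j$, with $q_i=\lambda w_j/\mu_i\le3n_*$. Since $|\prod_jx_j-\prod_jy_j|\le\sum_j|x_j-y_j|$ for numbers in $[0,1]$, we obtain

$$\|e-\tilde e\|_1\le Ck\log m. \tag{A.10}$$

Let $\eta=\nu/(8kn_*)$, so that $c/k\le\eta\le1$. By Lemma 4.1 (i), at most $k(2\eta n_*+1)\le\nu/2$ indices $i$ satisfy $|\log(s_j/\mu_i)|<\eta$ for some $j$. Apply Lemma 4.2 to each triple of $\tilde e$, with separation $0$ for these indices and $\eta$ for the others. With $\chi=(\kappa,\dots,\kappa)\in\mathbb R^{3\nu}$, summation gives

$$\langle\chi,\tilde e\rangle\ge c\Delta-C\|\tilde e\|^2.$$

All entries of $e$ and $\tilde e$ lie in $[-1,3]$. By (A.10), replacing $\tilde e$ with $e$ therefore changes each side by at most $Ck\log m$, which is negligible compared with $\Delta$. So there are $c_*,C_*>0$, depending only on $\delta$, such that every $Q'$ satisfies

$$\langle\chi,e\rangle\ge c_*\Delta-C_*\|e\|^2. \tag{A.11}$$

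*Step 3: a finite set of directions.* We use a covering argument of the kind familiar from the construction of tests (see Le Cam (1986)). Define $z,z_0>0$ and $v_0$ by

$$(4z)^2=\frac{c_*\Delta}{2C_*},\qquad z_0=\frac{c_*\Delta}{4\|\chi\|},\qquad v_0=\frac\chi{\|\chi\|}.$$

Since $\|\chi\|\le C\sqrt m$, both $z^{-2}$ and $z_0^{-2}$ are at most $Ck^4/m$. If $\|e\|\le4z$, then (A.11) gives $\langle v_0,e\rangle\ge2z_0$.

To handle the other laws $Q'$, cover $[0,1]^k$ by $m^k$ cubes of side $1/m$. For each mixture label and each cube, choose if possible one weight vector in the cube whose mean $e'$ satisfies $\|e'\|>4z$. Let $\mathcal V$ be the set of the resulting unit vectors $e'/\|e'\|$. It has at most $Mm^k$ elements.

If $w$ and $w'$ lie in one cube and are applied to the same $F^j$, then

$$\sum_i|U_i-U_i'|\le n_*\sum_j|w_j-w_j'|\le Ck.$$

Their means therefore satisfy $\|e-e'\|\le Ck\le z$. It follows that, whenever $\|e\|>4z$, some $v\in\mathcal V$ satisfies $\langle v,e\rangle\ge3z$.

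*Step 4: the event.* Let

$$\mathcal A=\{\langle v_0,\Psi\rangle>z_0\}\ \cup\ \bigcup_{v\in\mathcal V}\{\langle v,\Psi\rangle>2z\}.$$

By Step 3, (A.9) and Chebyshev's inequality, $Q'(\mathcal A^c)\le Ck^4/m$ for every $Q'$. The same bound then holds for $Q$.

Under $\Pi$, (A.8) shows that $\langle v_0,\Psi\rangle$ has bounded second moment, and that $\|\Psi-\Psi^0\|>z$ has probability at most $C/z^2$. For a unit vector $v$, Hoeffding's inequality gives $\Pi(\langle v,\Psi^0\rangle>z)\le e^{-z^2/24}$. Therefore

$$\Pi(\mathcal A)\le\frac C{z_0^2}+\frac C{z^2}+Mm^ke^{-z^2/24}.$$

Choose the constant $c$ in (iii) so that $\log M\le z^2/96$. We also have $k\log m\le z^2/96$. The last term is then at most $e^{-z^2/48}\le48/z^2$. Hence $Q(\mathcal A)-\Pi(\mathcal A)\ge1-Ck^4/m$. ■

### A.5 Proof of Theorem 4.3 (i)

With disjoint supports, the ratio of two jumps in the same term does not depend on the weights. We show that the posterior ratios do not have the laws that this requires.

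Suppose that $(1+\zeta)/2$ has a Beta law whose parameters add up to $s$, and put $x_p=E\zeta^p$. Integration by parts, as in (A.4), gives

$$1-x_2=s(x_2-x_1^2),\qquad2(x_1-x_3)=s(x_3-x_1x_2).$$

So $x=(x_1,x_2,x_3)$ is a zero of the polynomial

$$\Theta(x)=2(x_1-x_3)(x_2-x_1^2)-(1-x_2)(x_3-x_1x_2).$$

Now let $X,X'$ be independent $Exp(1)$ variables, and let $x(\sigma)$ be the vector of the first three moments of

$$\zeta_\sigma=\tanh\{(\sigma+\log X'-\log X)/2\}.$$

The variable $\zeta_0$ is uniform on $[-1,1]$, and $\partial_\sigma\zeta_\sigma=(1-\zeta_\sigma^2)/2$. Hence

$$x(\sigma)=\Big(\frac\sigma3,\ \frac13,\ \frac\sigma5\Big)+O(\sigma^2),\qquad\Theta(x(\sigma))=\frac{4\sigma}{135}+O(\sigma^2).$$

Since $\Theta$ is Lipschitz on $[-1,1]^3$, there are universal $\sigma_0,c>0$ such that

$$\|x(\sigma)-x\|\ge c\sigma\qquad\text{if }0\le\sigma\le\sigma_0,\ x\in[-1,1]^3,\ \Theta(x)=0. \tag{A.12}$$

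Let $Q\in\mathcal P_k$. As before, we may assume that $k^2/m$ is small. All the jumps $F(\{t_i\})$ are positive $\Pi$-almost surely. We may therefore assume that each $t_i$, $i\le\nu$, is an atom of exactly one $\beta_j$, since otherwise $d(\Pi,Q)=1$.

Classify the indices $i\le\nu$ by this $j$ and by $\lfloor(\log\mu_i)/\sigma_0\rfloor$. By Lemma 4.1 (i), there are $k'\le Ck$ classes. The classes with at least $\nu/(2k')\ge2$ members contain at least $\nu/2$ indices in all. In each of them, list the $q$ members in increasing order, and pair the $s$-th with the $(s+\lceil q/2\rceil)$-th, for $s\le\lfloor q/2\rfloor$. We obtain at least $\nu/6$ disjoint pairs $(i,i')$. By Lemma 4.1 (i) again, each satisfies

$$c/k\le\sigma_{ii'}:=\log(\mu_{i'}/\mu_i)\le\sigma_0.$$

Let $\Psi$ now be the vector of the triples $(\zeta,\zeta^2,\zeta^3)$ over these pairs, where

$$\zeta=\frac{F(\{t_{i'}\})-F(\{t_i\})}{F(\{t_{i'}\})+F(\{t_i\})}=\tanh\frac{\sigma_{ii'}+\log U_{i'}-\log U_i}2.$$

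Under $\Pi$, replacing each $U_i$ with $X_i$ gives a vector $\Psi^0$ whose triples are independent, with means $x(\sigma_{ii'})$. By (4.2), $E_\Pi\|\Psi-\Psi^0\|^2\le C$.

Under $Q$, condition on $W=w$. If $w_j=0$ for a term that charges some $t_i$, $i\le\nu$, then that jump vanishes. Otherwise, the gamma representation of the $F^j$ shows that the variables $(1+\zeta)/2$ are independent and Beta distributed, with laws that do not depend on $w$. Let $e$ be the mean of $\Psi$ in this case. By (A.12),

$$z:=\|e-E\Psi^0\|\ge c\sqrt m/k.$$

Put $v=(e-E\Psi^0)/z$. Let $\mathcal A$ be the event that some $F(\{t_i\})$, $i\le\nu$, vanishes or that $\langle v,\Psi-E\Psi^0\rangle>z/2$. Under $\Pi$, this inner product has bounded second moment. Under $Q$, given any $w$ for which no jump vanishes, it has mean $z$ and bounded variance. By Chebyshev's inequality,

$$\Pi(\mathcal A)+Q(\mathcal A^c)\le C/z^2\le Ck^2/m.\qquad■$$
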